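# Composition Attacks When the Publisher Chooses the Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A partition-based scheme such as $k$-anonymity divides people into groups and publishes the sensitive values found in each group. Ganta, Kasiviswanathan and Smith showed experimentally that several such schemes fail when organizations publish about overlapping populations. We ask whether a better choice of groups could prevent this, and for how many releases. We assume that groups have at most $K$ members, that the adversary knows who is in each group, and that each of $n$ people enters each release independently, with probability bounded away from 0 and 1. The publishers may otherwise form the groups in any way, and they may cooperate.

1. If counts are exact and no record is suppressed, then with high probability $O(K\log n)$ releases reveal *every* sensitive value. The attack is Gaussian elimination and needs no known records. On random binary data, one scheme lasts for $\Omega(K/\log K)$ releases. Another, which has $K=2$ and consults earlier releases, lasts for $\Omega(\log n)$.

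2. If each release may suppress $\sigma n$ records, the critical amount of side information is $\Theta(\sigma^2 n)$ randomly chosen records, for any fixed small reconstruction error. Above this level, a computationally unbounded adversary breaks every scheme after $K\cdot\mathrm{poly}(1/\sigma)$ releases, even if the counts are slightly noisy. Below it, a deterministic scheme prevents reconstruction of random binary data for any number of releases.

## 1 Introduction

One person's record may be held by many organizations, each of which publishes its own anonymized table. Ganta, Kasiviswanathan and Smith [10] called the joint use of such tables a *composition attack*. Their *intersection attack* finds the target's group in every table and keeps the sensitive values common to all of these groups. On census data it succeeded against implementations of $k$-anonymity [19], $\ell$-diversity and $t$-closeness.

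The algorithms they tested were not designed with other releases in mind, and a publisher has great freedom in forming groups. It can make every group contain every value, which disables the intersection attack. It can also try to form groups whose contents already follow from earlier releases. As [10] points out, such data-dependent choices make the attacks hard to analyze.

This paper asks: *how many overlapping releases can the best possible partitioning rule survive?*

### 1.1 Contributions

We work in the model described in the abstract and defined in Section 2. The adversary can list the members of each group, and the populations are random subsets of a common set of $n$ people. Our attacks hold for every database and do not require knowledge of the partitioning rule.

#### 1.1.1 Attacks on Arbitrary Partitioning Rules

**Example.** Patients $A,B,C,D$ have test results $1,0,1,0$. Three hospitals publish the following 2-anonymous tables.

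| Hospital | Patients | Groups and numbers of positive results |
|---|---|---|
| $H_1$ | $A,B,C,D$ | $\{A,B\}:1,\quad \{C,D\}:1$ |
| $H_2$ | $B,C$ | $\{B,C\}:1$ |
| $H_3$ | $A,C,D$ | $\{A,C,D\}:2$ |

Every group contains both results, so the intersection attack learns nothing. The first two tables also fit the mirror image $0,1,0,1$, and so would any further tables made of balanced groups. However, $H_3$ cannot balance its groups, because its patients are not balanced. Its table reveals that $A$ is positive, and the other three results follow.

**Linear Attacks.** The example is typical: publishers control the groups, but they do not control who must be grouped. Suppose the published counts leave a $D$-dimensional space of solutions. We prove that one more exact, unsuppressed release removes $\Omega(D/K)$ dimensions in expectation, *however it is partitioned*. Hence $O(K\log n)$ such releases determine the database (Theorem 4).

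The proof rests on a geometric fact (Lemma 7). A random 0/1 vector has expected Hamming distance $\Omega(D)$ from every rational subspace of codimension $D$, with no dependence on the ambient dimension. This is false over $\mathbb F_2$, as Hamming codes show.

**Related Work on Attacks and Defenses.** Solving for individual values from published sums is classical [2]. The reconstruction theorems of Dinur and Nissim [6] and their successors, such as [13], use queries that are chosen by the adversary or have a prescribed random structure. Here the defender chooses the queries after seeing the data.

The only way we know to apply those theorems to an arbitrary partitioning rule is to discard the groups and keep the total over each population. For binary data a total carries at most $\log_2(n+1)$ bits, so that route needs $\Omega(n/\log n)$ releases. For bounded $K$, our bound is exponentially smaller.

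Other attacks exploit a property of the anonymizer. Minimality attacks [21] and Cohen's downcoding attacks [3] apply to algorithms that generalize no more than necessary. Cohen also documents a composition failure in a deployed dataset. Predicate singling out [4] applies to a broad class of $k$-anonymizers, but it isolates a record and does not reconstruct the table.

Among defenses, $m$-invariance [22] coordinates successive releases. Rameshwar and Tandon [18] show that, on i.i.d. data, a common generalization keeps the intersected value sets diverse. A guarantee about these sets does not exclude our attack, which uses the counts in everyone's groups.

#### 1.1.2 Suppression and Side Information

In the example, $H_3$ could have suppressed $A$ and published only $\{C,D\}:1$. The mirror image would then have survived, although one known record would eliminate it. Suppression therefore trades off against side information.

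We determine this trade-off up to a constant factor, for large $n$. Suppose that each release suppresses at most $\sigma n$ people and that the adversary wants a small mean squared error $\alpha\ge\sigma$. Knowing a random $O(\sigma^2/\alpha^2)$ fraction of the records suffices against every scheme (Theorem 5). An $\Omega(\sigma^2/\alpha^2)$ fraction is necessary against one scheme on random binary data (Theorem 8).

For fixed $\alpha$ and small $\sigma$, the adversary thus needs far fewer records than a single release withholds. This second attack also tolerates errors of order $\sqrt{|G|}$ in the count of each group $G$, with a constant depending on $\sigma$. We do not know how to carry it out in polynomial time.

## 2 Partition-Based Releases

The database is a vector $x\in[0,1]^n$. For $G\subseteq[n]$, write $\mathbf 1_G$ for its indicator vector and $x(G)=\sum_{i\in G}x_i$. For a categorical attribute, let $x_i$ indicate whether person $i$ has a given value. A table that lists the sensitive values in each group then reveals $x(G)$.

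**Definition 1 (Release).** A *release* on a population $P\subseteq[n]$ is a family of disjoint nonempty groups $G\subseteq P$, each of size at most $K$, together with a number $y_G$ for each group. Members of $P$ who are in no group are *suppressed*. The release has *distortion* at most $\nu$ if
$$\sum_G\bigl(y_G-x(G)\bigr)^2\le \nu n .$$
It is *exact* if its distortion is zero.

Distortion $\nu$ permits an error of $\sqrt{\nu|G|}$ in every group. If a scheme sometimes forms groups larger than $K$, their members can be counted as suppressed.

**Locatability.** The adversary sees each group as a set of people. This combines the locatability property of [10] with knowledge of who appears in each published table, as in the worst-case model of [14]. It is more than the intersection attack requires.

**Definition 2 (Overlapping populations).** Fix $p\in(0,1/2]$. A subset of $[n]$ is *$p$-random* if people join it independently, each with some probability in $[p,1-p]$. In round $j=1,\dots,r$, a population $P_j$ is drawn that is $p$-random conditionally on $x$ and on everything that happened earlier. A *scheme* then produces a release on $P_j$, using any randomized function of $x$, $P_j$ and the past.

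The joining probabilities may depend on the person, the round and the data. Independent publishers are a special case of a scheme. Some variation in the populations is necessary, since publishers with identical populations could repeat one table.

**Definition 3 (Side information).** An adversary has *side information of rate $\eta$* if it knows $(i,x_i)$ for all $i\in I$. The set $I$ contains each person independently with probability $\eta$, and it is independent of the data, populations and releases.

### 2.1 Linear Attack

**Algorithm 1 (Linear attack).**

1. Write the equation $x(G)=y_G$ for every published group.
2. Add an equation for each known value $x_i$, $i\in I$.
3. By Gaussian elimination, report every $x_i$ for which $\mathbf 1_{\{i\}}$ lies in the span of the coefficient vectors.

On exact releases, every reported value is correct. The set of recovered people depends only on the groups and on $I$. A categorical attribute is therefore recovered in full, by treating each of its values in turn.

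## 3 Severity of Composition Attacks

### 3.1 Perfect Breach

**Theorem 4 (Main Result).** *There is $c=c(p)>0$ such that the following hold for every database and every scheme with exact releases.*

*(a) If nobody is suppressed and $r\ge (K/c)\ln(n/\delta)$, then Algorithm 1 recovers all of $x$ without side information, with probability at least $1-\delta$.*

*(b) Suppose that each release suppresses at most $\sigma n$ people in expectation. After $r$ releases, with side information of rate $\eta>0$, the expected fraction of people that Algorithm 1 does not recover is at most*
$$\frac{e^{-cr/K}+\sigma/c}{\eta}.$$

Without suppression, for instance, an adversary who knows 1% of the records recovers 99% of them in expectation after $O(K)$ releases, however large $n$ is.

### 3.2 Approximate Breach

Part (b) is informative only when $\eta$ exceeds $\sigma$. The next attack works when $\eta$ is of order $\sigma^2$.

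**Algorithm 2 (Net attack, with parameters $\nu$ and $\alpha$).**

1. Let $\mathcal C$ be the set of $x'\in[0,1]^n$ with respect to which every release has distortion at most $\nu$. If it is empty, output anything.
2. Using only the releases, choose a maximal set $\mathcal N\subseteq\mathcal C$ whose pairwise squared Euclidean distances are at least $\alpha n/8$.
3. Output a point $\hat x\in\mathcal N$ that minimizes $\sum_{i\in I}(\hat x_i-x_i)^2$.

Selecting from a net in this way is standard in learning theory [1]. The work lies in showing that $\mathcal N$ is small.

**Theorem 5.** *There is $C=C(p)$ with the following property. For $\sigma,\alpha\in(0,1]$, put*
$$R=\lceil C\sigma^{-4}\ln^2(e/\sigma)\rceil,\qquad r=RK,\qquad \nu=\frac1{4R},$$
*and suppose the side information has rate $\eta\ge C\sigma^2/\alpha^2$. Call a release faithful if it suppresses at most $\sigma n$ people and has distortion at most $\nu$. For every database and every scheme, Algorithm 2 satisfies*
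$$\Pr\bigl[\text{all $r$ releases are faithful and }\|\hat x-x\|_2^2>\alpha n\bigr]\le (r+2)\,e^{-\sigma^2n}.$$

For binary data, rounding a successful estimate gets all but $4\alpha n$ values right.

### 3.3 Proof of Theorem 4

We begin with an inequality of Halász type [12]. Its form, and its proof by Hölder's inequality, follow Ferber, Jain and Zhao [8].

**Lemma 6.** *There is $\kappa=\kappa(p)\in(0,1]$ with the following property. If a family of vectors $z_i\in\mathbb Q^d$ contains $t\ge1$ disjoint spanning subfamilies and $P$ is $p$-random, then for every $v$,*
$$\Pr\Bigl[\sum_{i\in P}z_i=v\Bigr]\le(2t)^{-\kappa d}.$$

*Proof.* Rescale so that all $z_i\in\mathbb Z^d$, and let $B_1,\dots,B_t$ be disjoint bases. Put $f(y)=(1-2p\sin^2\pi y)^{1/2}\le1$. For $p_i\in[p,1-p]$,
$$|1-p_i+p_ie^{2\pi\sqrt{-1}\,y}|^2=1-4p_i(1-p_i)\sin^2\pi y\le f(y)^2 .$$
By Fourier inversion and Hölder's inequality, the probability is at most
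$$\int_{[0,1]^d}\prod_{b=1}^t\prod_{i\in B_b}f(\langle z_i,\omega\rangle)\,d\omega\le\prod_{b=1}^t\Bigl(\int_{[0,1]^d}\prod_{i\in B_b}f(\langle z_i,\omega\rangle)^t\,d\omega\Bigr)^{1/t}.$$
A nonsingular integer matrix preserves the uniform measure on the torus. So the right side equals $\theta(t)^d$, where $\theta(t)=\int_0^1f(y)^t\,dy$.

We have $\theta(t)<1$ for every $t$. Also $\theta(t)=O((pt)^{-1/2})$, because $f(y)\le e^{-p\sin^2\pi y}$. Hence $-\ln\theta(t)/\ln(2t)$ is bounded below by a positive constant. ∎

Counting cube points in subspaces, as in [16], would give the next lemma with $d/\log(en/d)$ in place of $d$. To remove the logarithm, we use the fact that having many vectors per dimension has two effects. It gives the publisher more sets to choose from, and it also spreads out the random sum. We balance these effects separately in each layer of the principal partition of the vectors (see [9]).

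**Lemma 7 (Main Lemma).** *There is $c=c(p)\in(0,1]$ with the following property. Let $z_1,\dots,z_n$ span a rational vector space $V$ of dimension $d$, and let $P$ be $p$-random. Let $U\subseteq[n]$ be a random set, depending arbitrarily on $P$, such that always*
$$v:=\sum_{i\in P}z_i\in\operatorname{span}\{z_i:i\in U\}.$$
*Then $\mathbb E|U|\ge cd$.*

*Proof.* Assume $d\ge1$.

*Step 1: layers.* Build a chain $0=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_m=V$, writing
$$E_s=\{i:z_i\in V_s\setminus V_{s-1}\},\qquad d_s=\dim V_s-\dim V_{s-1}.$$
Given $V_{s-1}$, choose $V_s$ to maximize $\rho_s=|E_s|/d_s$. Since $V$ is a candidate, $\rho_s\ge1$. Since $V_{s+1}$ is also a candidate at step $s$, we have $\rho_{s+1}\le\rho_s$. Put
$$t_s=\lfloor\rho_s\rfloor,\qquad a_s=\kappa\ln(2t_s).$$
Then $|E_s|\le2t_sd_s$ and $a_1\ge\dots\ge a_m\ge\kappa/2$.

By maximality, a subspace of codimension $h$ in $V_s/V_{s-1}$ contains at most $\rho_s(d_s-h)$ of the vectors indexed by $E_s$. It therefore omits at least $t_sh$ of them. Edmonds' theorem [7] states that a finite family of vectors contains $t$ disjoint bases if, for all $h$, every subspace of codimension $h$ omits at least $th$ of its members. So $E_s$ contains $t_s$ disjoint bases of $V_s/V_{s-1}$.

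*Step 2: a fixed subspace rarely contains $v$.* For a subspace $T$, let
$$h_u(T)=\dim(T+V_u)-\dim(T+V_{u-1}).$$
We claim that for every fixed $T$ and every $s$,
$$\Pr[v\in T+V_{s-1}]\le\exp\Bigl(-\sum_{u\ge s}a_uh_u(T)\Bigr).\tag{1}$$

The event $F_u=\{v\in T+V_{u-1}\}$ depends only on $P\cap(E_u\cup\dots\cup E_m)$, and $F_s\subseteq\dots\subseteq F_m$. Condition on the part of $P$ in the layers above $u$. Then $F_u$ prescribes $\sum_{i\in P\cap E_u}z_i$ modulo $T+V_{u-1}$.

The images of the vectors of layer $u$ lie in $(T+V_u)/(T+V_{u-1})$. This space has dimension $h_u(T)$, and the images contain $t_u$ disjoint subfamilies that span it. By Lemma 6, $F_u$ has conditional probability at most $e^{-a_uh_u(T)}$. Multiplying over $u=m,\dots,s$ gives (1).

*Step 3: entropy.* Now let $T=\operatorname{span}\{z_i:i\in U\}$ and $U_u=U\cap E_u$. The tuple $(U_s,\dots,U_m)$ determines $T+V_{s-1}$, and hence $h_u(T)$ for all $u\ge s$. It can take a given value only when $v$ lies in the corresponding subspace $T+V_{s-1}$. So (1) bounds the probability of each value. Taking logarithms and expectations, with entropy measured in nats,
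$$\sum_{u\ge s}a_u\,\mathbb Eh_u(T)\le H(U_s,\dots,U_m)\le\sum_{u\ge s}H(U_u).\tag{2}$$

Compare the law of $U_u$ with the distribution that gives $Y\subseteq E_u$ the mass $\lambda^{|Y|}/(1+\lambda)^{|E_u|}$. Gibbs' inequality yields
$$H(U_u)\le\mathbb E|U_u|\ln(1/\lambda)+\lambda|E_u|.$$
Take $\lambda=\kappa/(8t_u)$ and $C_0=\kappa^{-1}\log_2(8/\kappa)$. Then $\ln(1/\lambda)\le C_0a_u$ and $\lambda|E_u|\le\kappa d_u/4\le a_ud_u/2$. By (2), the numbers
$$b_u=\mathbb Eh_u(T)-d_u/2-C_0\,\mathbb E|U_u|$$
satisfy $\sum_{u\ge s}a_ub_u\le0$ for every $s$.

*Step 4: summation.* With the convention $1/a_0=0$, the sequence $1/a_s$ is nondecreasing. Therefore
$$\sum_{u=1}^m b_u=\sum_{s=1}^m\Bigl(\frac1{a_s}-\frac1{a_{s-1}}\Bigr)\sum_{u\ge s}a_ub_u\le0 .$$
Finally, $\sum_ud_u=d$ and $\sum_uh_u(T)=d-\dim T\ge d-|U|$. It follows that $d/2\le(C_0+1)\,\mathbb E|U|$. ∎

*Proof of Theorem 4.* Consider the quotient of $\mathbb Q^n$ by the span of the vectors $\mathbf 1_G$ from the first $j$ releases. Let $D_j$ be its dimension, so that $D_0=n$.

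Condition on everything before round $j$, and let $z_i$ be the image of $\mathbf 1_{\{i\}}$ in the quotient at that time. The images of the new groups span a space of dimension $D_{j-1}-D_j$. Choose that many new groups whose images form a basis of it. Let $U$ consist of their members together with the set $S_j$ of suppressed people.

Since $P_j$ is the disjoint union of $S_j$ and the new groups, $\sum_{i\in P_j}z_i$ lies in $\operatorname{span}\{z_i:i\in U\}$. Also $|U|\le K(D_{j-1}-D_j)+|S_j|$. Lemma 7, averaged over the past, gives
$$\mathbb ED_j\le(1-c/K)\,\mathbb ED_{j-1}+\sigma n/K.$$
By induction,
$$\mathbb ED_r\le ne^{-cr/K}+\sigma n/c .\tag{3}$$
For (a), take $\sigma=0$. Then $\Pr[D_r\ge1]\le\delta$, and everyone is recovered when $D_r=0$.

For (b), fix the releases and let $z_i$ denote the images in the final quotient. We use the standard sampling argument of [11]. Call $i$ *free* if $z_i\notin\operatorname{span}\{z_l:l\in I\setminus\{i\}\}$. Every unrecovered person is free, and whether $i$ is free is independent of whether $i\in I$. The free members of $I$ have linearly independent vectors, so there are at most $D_r$ of them. Thus the expected number of free people is at most $D_r/\eta$. Now apply (3). ∎

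### 3.4 Proof of Theorem 5

Dimension cannot measure progress here, because the publishers can keep $\sigma n$ dimensions alive by always suppressing the same people. We use Rademacher width instead. Let $\xi$ be uniform on $\{-1,1\}^n$. We need two published results.

- **Bounded differences [15].** Suppose that a function of $n$ independent variables changes by at most $b$ when one variable changes. The probability that it exceeds its mean by $t$ or more is at most $e^{-2t^2/(nb^2)}$. The same bound holds below the mean.
- **Bernoulli minoration [20].** There is an absolute constant $L$ such that every finite $X\subseteq[-1,1]^n$ with pairwise Euclidean distances at least $a$ satisfies $\mathbb E\max_{z\in X}\langle\xi,z\rangle\ge L^{-1}\min\{a\sqrt{\ln|X|},\,a^2\}$.

Let $Q_j=\sum_G\mathbf 1_G\mathbf 1_G^{\top}$, summed over the groups of release $j$. Define
$$M_j=\mathrm{Id}+\frac{Q_1+\dots+Q_j}{K},\qquad Z_j=\{z\in[-1,1]^n:z^\top M_jz\le2n\},$$
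$$\|y\|_{(j)}=\max_{z\in Z_j}\langle z,y\rangle,\qquad w_j=\mathbb E_\xi\|\xi\|_{(j)}.$$
The sets $Z_j$ shrink, so the widths $w_j$ are nonincreasing. The two constraints defining $Z_j$ give
$$\|y\|_{(j)}\le\|y\|_1\qquad\text{and}\qquad \|y\|_{(j)}\le\sqrt{2n\;y^\top M_j^{-1}y}.\tag{4}$$

Put $q=\sigma^2/(12\ln(e/\sigma))$, and call $U\subseteq[n]$ *small* if $|U|\le3qn$. The number of small sets is at most $(e/(3q))^{3qn}\le e^{\sigma^2n}$.

*Step 1: a random population is far from every rescaled small set.* Condition on everything before round $j$, and fix a vector $y$. Let $P'$ be an independent copy of $P_j$. Then $\mathbf 1_{P_j}-\mathbf 1_{P'}$ is distributed as $(\beta_i\xi_i)_i$, where the $\beta_i$ are independent bits with means at least $2p(1-p)\ge p$.

The function $a\mapsto\mathbb E\|(a_i\xi_i)_i\|_{(j-1)}$ is convex and even in each coordinate, so it is nondecreasing in each $a_i\ge0$. The triangle inequality and Jensen's inequality now give
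$$\mathbb E\|\mathbf 1_{P_j}-y\|_{(j-1)}\ge\tfrac12\,\mathbb E\|\mathbf 1_{P_j}-\mathbf 1_{P'}\|_{(j-1)}\ge\tfrac p2\,w_{j-1}.$$
By (4), one person changes this norm by at most 1. Apply bounded differences with $t=\sigma n$, and take a union bound over rounds and small sets. Except with probability $re^{-\sigma^2n}$,
$$\|\mathbf 1_{P_j}-q^{-1}\mathbf 1_U\|_{(j-1)}\ge\tfrac p2\,w_{j-1}-\sigma n\quad\text{for all $j\le r$ and all small $U$.}\tag{5}$$
From now on, assume that (5) holds and that all releases are faithful.

*Step 2: in some round the groups carry little new information.* Let $\tau_j=\sum_G\mathbf 1_G^\top M_{j-1}^{-1}\mathbf 1_G$, summed over release $j$. We use the determinant potential familiar from linear bandits [5].

The groups of a release are disjoint and have size at most $K$. So the matrix $K^{-1}M_{j-1}^{-1/2}Q_jM_{j-1}^{-1/2}$ has eigenvalues in $[0,1]$, and its trace is $\tau_j/K$. Since $\ln(1+\lambda)\ge\lambda/2$ on $[0,1]$,
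$$\ln\det M_j-\ln\det M_{j-1}\ge\frac{\tau_j}{2K}.$$
On the other hand, $\operatorname{tr}M_r\le n(1+R)$, so $\ln\det M_r\le n\ln(1+R)$. If $C$ is large enough, some round $j$ therefore has
$$\tau_j\le\frac{2n\ln(1+R)}{R}\le\frac{q\sigma^2n}{6}.$$

*Step 3: that round's population is close to a rescaled small set.* We use Maurey's sampling method [17]. Keep each group of release $j$ independently with probability $q$, and let $U$ be the union of the groups kept. Put $g=\mathbf 1_{P_j\setminus S_j}-q^{-1}\mathbf 1_U$, where $S_j$ is the suppressed set.

The vector $g$ is a sum of independent mean-zero terms, one for each group. Hence
$$\mathbb E\,g^\top M_{j-1}^{-1}g=\frac{1-q}{q}\,\tau_j,\qquad \mathbb E|U|\le qn .$$
By Markov's inequality, some outcome has $U$ small and $g^\top M_{j-1}^{-1}g\le3\tau_j/q\le\sigma^2n/2$. For this $U$, (4) gives
$$\|\mathbf 1_{P_j}-q^{-1}\mathbf 1_U\|_{(j-1)}\le|S_j|+\|g\|_{(j-1)}\le2\sigma n .$$
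Comparing with (5), we conclude that
$$w_r\le w_{j-1}\le6\sigma n/p.\tag{6}$$

*Step 4: the net is small.* By faithfulness, $x\in\mathcal C$. If $x'\in\mathcal C$ and $z=x'-x$, then $z^\top Q_lz\le4\nu n$ for every round $l$. So $z^\top M_rz\le n+4\nu Rn=2n$, which shows that $\mathcal N-x\subseteq Z_r$. Bernoulli minoration and (6) give
$$\min\Bigl\{\sqrt{\tfrac{\alpha n}{8}\ln|\mathcal N|},\ \tfrac{\alpha n}8\Bigr\}\le\frac{6L\sigma n}{p}.$$
Since $C\sigma^2/\alpha^2\le\eta\le1$, the second term of the minimum exceeds the right side when $C$ is large. Hence, again for large $C$,
$$\ln|\mathcal N|\le\frac{288L^2\sigma^2n}{p^2\alpha}\le\frac{\eta\alpha n}{8}.$$

*Step 5: the known records select a good point.* The set $I$ is independent of $\mathcal N$. For $x'\in\mathcal N$, the score $\sum_{i\in I}(x'_i-x_i)^2$ is a sum of independent $[0,1]$-valued variables with total mean $\eta\|x'-x\|_2^2$.

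By maximality, some point of $\mathcal N$ is within squared distance $\alpha n/8$ of $x$. By the Chernoff bounds, its score is below $\eta\alpha n/4$, except with probability $e^{-\eta\alpha n/24}$. Each point at squared distance more than $\alpha n$ has a score above $\eta\alpha n/4$, except with probability $e^{-\eta\alpha n/4}$. The algorithm therefore fails with conditional probability at most
$$e^{-\eta\alpha n/24}+|\mathcal N|\,e^{-\eta\alpha n/4}\le2e^{-\sigma^2n},$$
provided $C\ge24$. Adding the probability that (5) fails completes the proof. ∎

## 4 Limits of Composition Attacks

In this section $x$ is uniform on $\{0,1\}^n$, and the populations are arbitrary but independent of $x$. The adversary is computationally unbounded and knows the scheme, so it may also draw conclusions from the choice of groups. The schemes serve to show that our bounds are close to the truth. We do not propose them for practical use.

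For $A\subseteq[n]$, *flipping* $A$ means replacing $x_i$ by $1-x_i$ for all $i\in A$. Given a population $P$, the *surplus* of $A$ is
$$s_A=\sum_{i\in A\cap P}(2x_i-1).$$
To *pair off* $A$, list the ones and the zeros of $A\cap P$ in index order, and pair the first one with the first zero, the second with the second, and so on. This leaves $|s_A|$ people unpaired. Flipping $A$ negates $s_A$, but it changes neither the unordered pairs nor the set of unpaired people. Every pair has total 1.

### 4.1 Role of Side Information

**Theorem 8.** *Let $k$ be even, $0<\sigma\le\alpha\le1$ and $n\ge10k/\sigma^2$. There is a deterministic rule, which each publisher applies to its own table alone, that produces exact releases with groups of size $k$ and has the following properties.*

*(a) On any given population, it suppresses more than $\sigma n$ people with probability at most $e^{-\sigma^2n/18}$ over $x$.*

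*(b) After any number of releases, every estimate $\hat x$ computed with side information of rate $\eta\le\sigma^2/(20\alpha^2)$ has $\mathbb E\|\hat x-x\|_2^2\ge\alpha n/16$.*

Thus the rate $\sigma^2/\alpha^2$ in Theorem 5 is optimal in both parameters, up to constants.

*Proof.* Let $B=\lceil9\alpha^2/\sigma^2\rceil\le10\alpha^2/\sigma^2$. Fix, publicly, $m=\lfloor\alpha n/B\rfloor$ disjoint blocks of $B$ people each. Since $\alpha n\ge B$, we have $mB\ge\alpha n/2$.

A publisher pairs off each block, orders all the pairs by their smaller index, and forms groups from consecutive runs of $k/2$ pairs. It groups the people outside the blocks in consecutive runs of $k$. It suppresses the unpaired block members and the at most two incomplete runs.

At most $2k+\sum_A|s_A|$ people are suppressed, where the sum is over the blocks. The sum has mean at most $m\sqrt B\le\sigma n/3$, and one bit of $x$ changes it by at most 2. Since $2k\le\sigma n/3$, bounded differences with $t=\sigma n/3$ proves (a).

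Flipping a block preserves the distribution of $x$ and changes no release. If the block misses $I$, the flip also preserves the side information. In that case each of its members is 1 with posterior probability exactly $1/2$, and contributes at least $1/4$ to the expected squared error. A block misses $I$ with probability at least $1-\eta B\ge1/2$. The expected error is therefore at least $mB/8\ge\alpha n/16$. ∎

### 4.2 Number of Releases

**Theorem 9.** *The following hold for schemes that suppress nobody.*

*(a) Let $2\le K\le n$ and $\eta\le1/2$. There is an exact scheme against which achieving $\mathbb E\|\hat x-x\|_2^2\le n/100$ requires $\Omega(K/\log K)$ releases. For each $\nu\in(0,1]$, there is a scheme with distortion at most $\nu$ against which it requires $\Omega(K/\log(2/\nu))$ releases.*

*(b) There is an exact randomized scheme with $K=2$, in which each publisher uses its own table and a public record of earlier rounds, with the following property. After $r\le\frac14\log_2n$ releases, with side information of rate $\eta$, the expected number of people whose posterior is not exactly uniform is at most $n^{7/8}+\eta2^rn$.*

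By (a), the number of releases in Theorem 5 has the optimal dependence on $K$ for fixed $\sigma$. By (b), Theorem 4(a) is optimal for bounded $K\ge2$ and constant $\delta$, even for an adversary who only wants to expose 1% of the people.

*Proof of (a).* Cut each population, in index order, into runs of $K$ people, allowing the last run to be shorter. This gives at most $2n/K$ groups, chosen without looking at $x$. An exact total has entropy at most $\log_2(K+1)$ bits.

For the second scheme, round $x(G)$ to the nearest point of $|G|/2+\sqrt{\nu K}\,\mathbb Z$. The squared errors sum to at most $(2n/K)(\nu K/4)\le\nu n$. The integer that indexes the rounded total has expected absolute value at most $1/(2\sqrt\nu)+1/2$, so its entropy is $O(\log(2/\nu))$.

Rounding an estimate with the stated accuracy gets at most 4% of the bits wrong in expectation. By Fano's inequality for each bit and concavity of entropy, fewer than $n/4$ bits of entropy then remain in $x$. The side information alone leaves at least $n/2$ bits. So the published numbers, of which there are at most $2rn/K$, must carry $n/4$ bits. Both bounds follow. ∎

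*Proof of (b).* The publishers maintain a public family of disjoint *live classes*, initially the $n$ singletons. People in no live class are *retired*. Each round proceeds as follows.

1. Pair off every live class. Classes with surplus zero stay live and unchanged.
2. For each $s\ge1$, choose a uniformly random maximum matching between the classes of surplus $s$ and those of surplus $-s$.
3. Merge each matched couple into one live class, pairing the unpaired members of the two classes with each other in index order. Retire the unmatched classes of nonzero surplus.
4. Publish the pairs inside live classes, each with total 1. Group the retired members of the population into pairs in index order, with at most one singleton, and publish their totals.

After round $j$, live classes have size at most $2^j$. Let the *transcript* consist of all populations, classes and releases so far. We claim that its probability given $x$ is unchanged when $x$ is flipped on any currently live class.

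Argue by induction on the rounds. A live class is a union of one or two classes that were live in the previous round, so the probability of the earlier transcript is unchanged. If the class had surplus zero, the flip has no effect on the current round.

Otherwise the flip exchanges the signs of two matched classes. The number of classes with each surplus is then unchanged. So the same couples form a maximum matching, which is chosen with the same probability and produces the same release. This proves the claim.

Now condition on the transcript before round $j$, on $P_j$, and on $x$ up to flips of live classes. This fixes the number $N_s$ of live classes with $|s_A|=s$. By the claim, the signs of the nonzero surpluses are independent and uniform. The expected number of classes retired in round $j$ is therefore at most
$$\sum_{s=1}^{2^{j-1}}\sqrt{N_s}\le\sqrt{2^{j-1}n}.$$
Each of them has at most $2^{j-1}$ members. Summing over $j\le r$, the expected number of retired people is at most $2^{3r/2}\sqrt n\le n^{7/8}$.

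By the claim again, everyone in a live class that misses $I$ has a uniform posterior. A live class meets $I$ with probability at most $\eta2^r$, which gives the second term. ∎

## 5 Concluding Remarks

When populations overlap at random and group membership is known, no rule for forming small groups with exact counts avoids composition attacks. Without suppression, the best rule postpones complete disclosure for $O(K\log n)$ releases. Suppressing $\sigma n$ records per release can prevent reconstruction indefinitely, but only against adversaries who know $O(\sigma^2n)$ random records. These bounds are asymptotic and concern people who appear in many releases. They do not predict the two-release breach rates measured in [10].

Three questions remain.

- When both $K$ and $n$ grow, there is a gap between our upper bound $O(K\log n)$ and our lower bound $\Omega(K/\log K+\log n)$. What is the true order?
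- The scheme of Theorem 9(b) consults earlier releases. With bounded groups and no suppression, can fully independent publishers protect most people for a number of releases that grows with $n$?
- Can the $\sigma^2$ threshold be reached in polynomial time, and with fewer releases? We do not expect the factor $\sigma^{-4}$ in Theorem 5 to be optimal.
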